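# Exact Indexability for Multi-Robot Assistance: A Two-Point Criterion and an Optimal Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the Whittle index can be used to share human operators among robots that work through a sequence of $N$ fault-prone tasks. Dahiya, Akbarzadeh, Mahajan and Smith proved that two inequalities per task are sufficient for indexability. We replace them by a necessary and sufficient condition, valid for arbitrary costs, that examines each task at two penalty values. For monotone costs we obtain closed-form conditions that are the weakest possible without knowledge of the later tasks. In particular, with constant costs and a positive surcharge for faults, all robots are indexable exactly when the discount factor is at most $(\sqrt5-1)/2$. We then decide indexability and compute all indices in $O(N\log N)$ operations, and prove matching lower bounds for both problems.

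## I. Introduction

When a few operators supervise a large fleet of robots, someone must keep deciding which robots receive help. The joint Markov decision process is too large to solve. The Whittle index policy [1] avoids it by giving each robot its own priority score. These scores are defined only for robots that are *indexable*.

The closest work to ours is that of Dahiya, Akbarzadeh, Mahajan and Smith [2], who introduced the model studied here. Their main theorem certifies indexability from two inequalities on the transition probabilities of each task. This certificate misses many instances. Among their 1000 random instances with discount factor $0.99$, they found 940 to be indexable numerically, while the theorem covered 452. They suggest that better conditions would be useful.

This paper makes three contributions.

1) We characterize the indexable robots, for all costs, transition probabilities and discount factors (Theorem 1).

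2) For monotone costs, which include those simulated in [2], we weaken both inequalities of [2]. The new conditions are still in closed form and still involve one task at a time, and no condition on that task alone can be weaker (Theorem 2).

3) We decide indexability and compute all indices in $O(N\log N)$ operations (Theorem 3). This order is optimal (Theorem 4), so no linear-time test of the kind given in [2] can be exact for arbitrary costs.

### A. Background and Related Work

Later work on shared human assistance includes deterministic scheduling of teleoperation [3] and allocation of attention among AI agents [4]. We know of no sharper indexability condition specific to the model of [2].

*Indexability.* General sufficient conditions follow from partial conservation laws [5] or from bounds on the transition matrices [6]. The latter cover every arm with discount factor below $1/2$. A recent characterization [7] concerns real-state arms with threshold policies, a structure that is not assumed here.

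*Computation.* The indices of a general arm with $d$ states can be computed in $O(d^3)$ operations [6], [8]. Gast, Gaujal and Khun [9] test indexability and compute the indices in $O(d^{2.5286})$ operations. For a robot, $d=2N+1$. We use the increasing-penalty sweep of these papers, but only inside a single task.

Passing a parametric value function from stage to stage resembles the composition law of Scully, Harchol-Balter and Scheller-Wolf [10], which gives an $O(n\log n)$ computation of the Gittins index of a multistage job. Their jobs do not move when unserved, so indexability is not in question. Storing piecewise-linear functions in search trees is also an established technique; see, for example, [11].

### B. Organization

Sections II and III recall the model and the definitions. Section IV gives the exact criterion, and Section V treats monotone costs. Section VI contains the algorithm and the lower bounds, and Section VII concludes. Longer proofs are in the Appendix.

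## II. Multi-Robot Assistance Problem

We use the model of [2]. There are $K$ independent robots, of which at most $M$ can be teleoperated at a time. The fleet is indexable when every robot is, so we consider one robot.

Task $n\in\{1,\dots,N\}$ has a normal state $(n,0)$ and a fault state $(n,1)$. The state space $\mathcal X$ also contains an absorbing goal $(G,0)$, which we identify with $(N+1,0)$. The mode is $a=0$ (autonomous, or passive) or $a=1$ (teleoperated, or active). From $(n,s)$ in mode $a$, the robot

- moves to $(n+1,0)$ with probability $p^a_{ns}$,
- moves to $(n,1-s)$ with probability $q^a_{ns}$,
- stays with probability $r^a_{ns}=1-p^a_{ns}-q^a_{ns}$.

We write $T(x'|x,a)$ for this kernel and keep two assumptions of [2], with their labels:

**(A2)** $p^1_{n1}+q^1_{n1}>0$.

**(A3)** $p^0_{n1}=q^0_{n1}=0$.

The per-step cost $C(x,a)$ is nonnegative and vanishes at the goal. The discount factor is $\gamma\in(0,1)$.

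## III. Overview of Indexability

Charge a penalty $\lambda\in\mathbb R$ for each step of teleoperation. The optimal cost satisfies $V_\lambda(x)=\min_aQ_\lambda(x,a)$, where

$$Q_\lambda(x,a)=C(x,a)+\lambda a+\gamma\sum_{x'}T(x'|x,a)V_\lambda(x').$$

The *benefit* is $B_\lambda(x)=Q_\lambda(x,1)-Q_\lambda(x,0)$. The *passive set* is $\mathcal P(\lambda)=\{x:B_\lambda(x)\ge0\}$, so ties count as passive.

**Definition 1.** A state $x$ is *indexable* if $\{\lambda:x\in\mathcal P(\lambda)\}$ is a half-line $[w(x),\infty)$. The number $w(x)$ is then its *Whittle index*. A task or a robot is indexable if all its states are.

## IV. Indexability of the Assistance Problem

Fix a task $n$, and write $z=(n,0)$ and $e=(n,1)$. Later tasks affect these two states only through

$$v(\lambda)=V_\lambda(n+1,0).$$

For $a\in\{0,1\}$, define

$$t_a=\frac1{1-\gamma r^a_{n0}},\qquad P_a=\gamma p^a_{n0}t_a,\qquad F_a=\gamma q^a_{n0}t_a.$$

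Define $t_e,P_e,F_e$ in the same way from $r^1_{n1},p^1_{n1},q^1_{n1}$, and let $D=1-F_0F_e>0$. We use three affine functions of $(\lambda,v)$:

$$
\begin{aligned}
h&=\frac{t_e(C(e,1)+\lambda)+F_et_0C(z,0)+(P_e+F_eP_0)v}{D}-\frac{C(e,0)}{1-\gamma},\\
f_0&=C(z,1)+\lambda+\frac1{t_1}\Big[(P_1-P_0)v+(F_1-F_0)\frac{C(e,0)}{1-\gamma}-t_0C(z,0)\Big],\\
f_1&=f_0+\frac{F_1-F_0}{t_1}\,h.
\end{aligned}\tag{1}
$$

Put $g_j(\lambda)=f_j(\lambda,v(\lambda))$. The argument in [2] shows that the benefit is monotone. Only its sign matters, and the sign has an exact description.

**Lemma 1.** If $F_1\le F_0$, then $z\in\mathcal P(\lambda)$ if and only if $\max\{g_0(\lambda),g_1(\lambda)\}\ge0$. If $F_1\ge F_0$, the same holds with $\min$ in place of $\max$.

*Proof.* Consider the policy that is passive at $z$, uses mode $j$ at $e$, and is optimal after task $n$. Its costs $Z_j$ and $E_j$ from $z$ and $e$ satisfy

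$$Z_j=t_0C(z,0)+P_0v+F_0E_j,$$

$$E_0=\frac{C(e,0)}{1-\gamma},\qquad E_1=t_e(C(e,1)+\lambda)+P_ev+F_eZ_1.$$

Solving gives $E_1-E_0=h$ and

$$t_1f_j=t_1(C(z,1)+\lambda)+P_1v+F_1E_j-Z_j.\tag{2}$$

Thus $f_j$ is the extra cost of teleoperating for one step at $z$ before following this policy.

Choose $j^*$ to minimize $E_j$. The corresponding policy is optimal among those that are passive at $z$, so it satisfies the Bellman equation at $e$. Now $z\in\mathcal P(\lambda)$ exactly when this policy is optimal without the restriction. That holds exactly when it also satisfies the Bellman equation at $z$, that is, when $f_{j^*}\ge0$. By the last line of (1), $f_{j^*}$ is the larger of $f_0,f_1$ if $F_1\le F_0$, and the smaller if $F_1\ge F_0$. ∎

Let $\alpha_j$ and $\beta_j$ be the coefficients of $\lambda$ and $v$ in $f_j$, and put $\sigma_j=\alpha_j+\beta_j/(1-\gamma)$. In particular,

$$\alpha_0=1,\qquad \alpha_1=1+\frac{(F_1-F_0)t_e}{t_1D},\qquad \beta_0=\frac{P_1-P_0}{t_1}.\tag{3}$$

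The last two are the coefficients $\alpha_1(n)$ and $\beta_0(n)$ of [2], written in our notation.

Call a task *regular* if $\alpha_1\ge0$ and $\sigma_0\ge0$. Theorem 1 of [2] states that a robot is indexable if all its tasks are regular. We say that a task is of *class A* if $\alpha_1<0$, and of *class B* if $\sigma_0<0$.

**Theorem 1.** Every task falls under exactly one of the following cases, and the robot is indexable if and only if each task is.

1. A regular task is indexable.

2. In class A, $g_0$ has a unique zero $\xi$, and $g_1$ is concave and has a maximizer $\eta$. The task fails to be indexable if and only if
$$\eta<\xi\quad\text{and}\quad g_1(\eta)\ge0>g_1(\xi).$$

3. In class B, $g_1$ has a unique zero $\xi$, and $g_0$ is convex and has a minimizer $\eta$. The task fails to be indexable if and only if
$$\xi<\eta\quad\text{and}\quad g_0(\xi)\ge0>g_0(\eta).$$

*Proof.* See Appendix B. ∎

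Any maximizer or minimizer may be used as $\eta$. It is a penalty at which the slope of $v$, the discounted operator time spent after the task, crosses the level $-\alpha_j/\beta_j$. Here $j=1$ in class A and $j=0$ in class B.

## V. Special Cases: Monotone Costs

The experiments in [2] use costs of the form

$$C((n,0),a)=\rho_n+a\rho_T,\qquad C((n,1),a)=\phi_n+a\rho_T,\qquad \rho_T\ge0.$$

Call such costs *monotone* if $0\le\rho_n\le\phi_n$ and both sequences are nonincreasing in $n$. This covers constant costs, such as the values $\rho=2$, $\phi=4$, $\rho_T=0.75$ of [2]. It also covers costs proportional to the number of packages still on board.

### A. Closed-Form Conditions

Define

$$\omega_0=\frac{t_1+P_1-t_0-P_0}{t_1},\qquad \omega_1=\frac{P_e+F_e(t_0+P_0)}{t_e}.$$

These depend only on $\gamma$ and the probabilities of task $n$. By (A2), $\omega_1>0$.

**Theorem 2.** Under monotone costs, task $n$ is indexable if $\phi_n=\rho_n$, or if

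$$\big[\alpha_1\ge0\ \text{ or }\ \omega_0\ge(1-\alpha_1)\omega_1\big]\quad\text{and}\quad\big[\sigma_0\ge0\ \text{ or }\ \omega_0\le\omega_1\big].\tag{4}$$

Conversely, suppose that $\phi_n>\rho_n$ and (4) fails. Then the later tasks can be replaced by a single task, with the same costs as task $n$, so that task $n$ is not indexable.

*Proof.* See Appendix C. ∎

The first alternative in each bracket is the condition of [2].

**Corollary 1.** Fix constant costs $\rho\le\phi$ and $\rho_T$. Every robot with these costs is indexable if and only if

$$\phi=\rho\qquad\text{or}\qquad\gamma\le\frac{\sqrt5-1}{2}.$$

The bound on $\gamma$ is sufficient for all monotone costs.

*Proof.* See Appendix D. ∎

In particular, if the cost charges only for time to the goal and for operator time, the robot is indexable for all transition probabilities and discount factors.

### B. Faults with Reset

The Type-2 tasks of [2] have $q^1_{n0}=p^1_{n1}=0$. Then $F_1=P_e=0$, and $\sigma_0>0$ by (7) below. The new alternative in the first bracket of (4) becomes $D(t_1+P_1)\ge t_0+P_0$. Clearing denominators gives

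$$(1-\gamma)\,q^0_{n0}(1+\gamma p^1_{n0})\ \ge\ \gamma\,(p^1_{n0}-p^0_{n0})(1-\gamma+\gamma q^1_{n1}).$$

For example, [2] considers $p^0_{n0}=q^0_{n0}=p^1_{n0}=0.3$ with $\gamma=0.95$, and needs a lower bound on the reset probability $q^1_{n1}$. The right side above is then zero. Under monotone costs, the example is therefore indexable for every positive reset probability.

## VI. Computation of Whittle Index

We count arithmetic operations and comparisons on real numbers at unit cost.

### A. An Exact Test

The algorithm applies to a wider model, which allows several kinds of fault. Task $n$ is a set $\mathcal X_n$ of $d_n$ states with an entry state $z_n$. Its transitions are arbitrary, except that they stay in $\mathcal X_n$ or go to $z_{n+1}$, where $z_{N+1}$ is the goal. Assumptions (A2) and (A3) are not needed.

Let $v(\lambda)=V_\lambda(z_{n+1})$. For $S\subseteq\mathcal X_n$, let $V^S_\lambda$ be the cost of being passive exactly on $S$ until the task ends, and then paying $v(\lambda)$. Let $B^S_\lambda$ be the benefit computed with $V^S_\lambda$ in place of $V_\lambda$ on $\mathcal X_n$. At each state, both functions have the form $k_0+k_1\lambda+k_2v(\lambda)$.

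**Algorithm 1.** Set $v(\lambda)=\min\{\lambda,0\}/(1-\gamma)$ and $w(G,0)=0$. For $n=N,\dots,1$:

1. Set $S=\emptyset$ and $l=-\infty$.
2. Set $u=\inf\{\lambda>l: B^S_\lambda(x)\ge0\text{ for some }x\in\mathcal X_n\setminus S\}$, with $\inf\emptyset=\infty$.
3. If $B^S_\lambda(x)<0$ for some $x\in S$ and $\lambda\in(l,u)$, stop and report "not indexable".
4. Record the interval from $l$ to $u$ and the three coefficients of $V^S_\lambda(z_n)$.
5. If $u<\infty$, give index $u$ to all $x\in\mathcal X_n\setminus S$ with $B^S_u(x)=0$. Add these states to $S$, set $l=u$, and return to step 2.
6. On each recorded interval, replace $v$ by the recorded $k_0+k_1\lambda+k_2v$.

**Theorem 3.** Algorithm 1 decides indexability and, for an indexable robot, returns all Whittle indices. It can be implemented with

$$O\Big(\sum_{n=1}^N\big(d_n^3+d_n^2\log|\mathcal X|\big)\Big)$$

operations. For the model of Section II, this is $O(N\log N)$.

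*Proof.* See Appendix E. ∎

### B. Optimality

The lower bounds hold for algebraic computation trees [12]. These may use real constants, the four arithmetic operations, square roots and comparisons. The costs are the input, and they need not be monotone.

**Theorem 4.** Fix $\gamma$. Each of the following holds for suitable fixed Type-2 transition probabilities.

1. If $\gamma>1/2$, deciding indexability requires $\Omega(N\log N)$ operations in the worst case.
2. For every $\gamma\in(0,1)$, computing all Whittle indices requires $\Omega(N\log N)$ operations in the worst case, even when every task is regular.

*Proof.* See Appendix F. ∎

The restriction in part 1 is necessary. We have $t_1\ge1$, $P_0,F_0\le\gamma$ and $D\ge1-F_e\ge(1-\gamma)t_e$. By (3), both $\alpha_1$ and $\sigma_0$ are then at least $1-\gamma/(1-\gamma)$. Hence every task is regular when $\gamma\le1/2$.

## VII. Conclusions and Discussion

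Indexability of the assistance problem is determined by two penalty values per task, and deciding it takes $\Theta(N\log N)$ operations for every $\gamma>1/2$. Under monotone costs, Theorem 2 gives the best certificate that can be read from a single task.

The complexity bounds count exact real operations and do not address bit length or rounding error. The results concern the existence and computation of the indices. They give no new guarantee on the performance of the index policy for the fleet.

## References

[1] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[2] A. Dahiya, N. Akbarzadeh, A. Mahajan, and S. L. Smith, "Scalable operator allocation for multi-robot assistance: A restless bandit approach," arXiv:2111.06437, 2021.

[3] Y. Cai et al., "Scheduling operator assistance for shared autonomy in multi-robot teams," arXiv:2209.03458, 2022.

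[4] H. Wang, S. Liu, and Z. Wang, "When should AI agents ask? Clarification requests under limited human attention," arXiv:2610.41129, 2026.

[5] J. Niño-Mora, "Restless bandits, partial conservation laws and indexability," *Adv. Appl. Probab.*, vol. 33, 2001.

[6] N. Akbarzadeh and A. Mahajan, "Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index," arXiv:2008.06111, 2020.

[7] J. Niño-Mora, "Threshold-indexability of restless bandits with real interval state spaces: A performance-metric verification framework and long-run average analysis," arXiv:2607.22557, 2026.

[8] J. Niño-Mora, "A fast-pivoting algorithm for Whittle's restless bandit index," *Mathematics*, vol. 8, art. 2226, 2020.

[9] N. Gast, B. Gaujal, and K. Khun, "Testing indexability and computing Whittle and Gittins index in subcubic time," *Math. Methods Oper. Res.*, vol. 97, 2023.

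[10] Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf, "Optimal scheduling and exact response time analysis for multistage jobs," arXiv:1805.06865, 2018.

[11] P. Tseng and Z.-Q. Luo, "On computing the nested sums and infimal convolutions of convex piecewise-linear functions," *J. Algorithms*, vol. 21, 1996.

[12] M. Ben-Or, "Lower bounds for algebraic computation trees," in *Proc. 15th ACM Symp. Theory of Computing*, 1983.

## Appendix

### A. Preliminary Results

The following lemma is standard; compare [2], [6].

**Lemma 2.** Each $V_\lambda(x)$ is concave and piecewise affine in $\lambda$, with finitely many pieces and slopes in $[0,1/(1-\gamma)]$. Near $-\infty$, the slope is $1/(1-\gamma)$ and $\mathcal P(\lambda)=\emptyset$. Near $+\infty$, the slope is $0$ and $\mathcal P(\lambda)=\mathcal X$.

*Proof.* The cost of a stationary policy is affine in $\lambda$, with slope equal to its discounted active time. The value is the minimum of finitely many such costs. The benefit computed from the always-active policy, or from the always-passive policy, equals $\lambda$ plus a constant at each state. These policies therefore satisfy the Bellman equation, with no ties, near $-\infty$ and $+\infty$ respectively. ∎

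The definitions give

$$(1-\gamma)t_i+P_i+F_i=1,\qquad i\in\{0,1,e\},\tag{5}$$

and hence

$$(1-\gamma)(t_e+F_et_0)+P_e+F_eP_0=D.\tag{6}$$

The positivity of $\sigma_1$ in the next lemma is also proved in [2].

**Lemma 3.** We have

$$\sigma_0=\frac{t_0}{t_1}+\frac{F_0-F_1}{(1-\gamma)t_1},\qquad \sigma_1=\frac{t_0(1-F_1F_e)}{t_1D}>0.\tag{7}$$

Every slope of $g_j$ lies between $\alpha_j$ and $\sigma_j$. The slope is $\sigma_j$ near $-\infty$ and $\alpha_j$ near $+\infty$.

*Proof.* The first formula follows from (3) and (5). By (6), adding $(1,1/(1-\gamma))$ to $(\lambda,v)$ increases $h$ by $1/(1-\gamma)-F_et_0/D$. Thus

$$\sigma_1=\sigma_0+\frac{F_1-F_0}{t_1}\Big(\frac1{1-\gamma}-\frac{F_et_0}{D}\Big),$$

which simplifies to the second formula. The remaining claims follow from $g_j'=\alpha_j+\beta_jv'$ and Lemma 2. ∎

### B. Proof of Theorem 1

The goal is passive exactly when $\lambda\ge0$. By (A3), $V_\lambda(e)\le C(e,0)/(1-\gamma)$, with equality exactly when $e\in\mathcal P(\lambda)$. Since $V_\lambda(e)$ is nondecreasing, $e$ is indexable. It remains to examine $\Lambda=\{\lambda:z\in\mathcal P(\lambda)\}$.

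*Regular tasks.* Both $g_j$ are nondecreasing by Lemma 3. So are their maximum and minimum, and Lemma 1 shows that $\Lambda$ is a half-line.

*Class A.* By (3), $F_1<F_0$. Then $\sigma_0>0$ by (7), so the task is not of class B. By Lemma 3, $g_0$ increases strictly from $-\infty$ to $+\infty$.

Since $\beta_1=(1-\gamma)(\sigma_1-\alpha_1)>0$, the function $g_1$ is concave. It tends to $-\infty$ in both directions. Hence $I=\{g_1\ge0\}$ is either empty or a compact interval containing $\eta$. Lemma 1 gives

$$\Lambda=[\xi,\infty)\cup I.$$

This fails to be a half-line exactly when $I$ is nonempty and $\max I<\xi$. Equivalently, $\eta\in I$, $\eta<\xi$ and $\xi\notin I$.

*Class B.* By (7), $F_1>F_0$, so $\alpha_1>1$. Thus $g_1$ increases strictly from $-\infty$ to $+\infty$.

Since $\beta_0=(1-\gamma)(\sigma_0-1)<0$, the function $g_0$ is convex. It tends to $+\infty$ in both directions. Hence $J=\{g_0<0\}$ is either empty or a bounded open interval containing $\eta$. Lemma 1 gives

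$$\Lambda=[\xi,\infty)\setminus J.$$

This fails to be a half-line exactly when $J$ is nonempty and lies in $(\xi,\infty)$. Equivalently, $\eta\in J$, $\xi<\eta$ and $\xi\notin J$. ∎

### C. Proof of Theorem 2

Put $\delta=\phi_n-\rho_n$, and use the coordinates

$$\mu=\lambda+\rho_T,\qquad y=\rho_n+\frac{\gamma\phi_n}{1-\gamma}-v.$$

Substituting in (1) and using (5) and (6) gives

$$
\begin{aligned}
f_0&=\mu-\delta\omega_0-\beta_0y,\\
Dh&=t_e(\mu-\delta\omega_1)-(P_e+F_eP_0)y,\\
f_1&=\alpha_1\big(\mu+(1-\gamma)y\big)-(1-\gamma)\sigma_1y+\delta\big[(1-\alpha_1)\omega_1-\omega_0\big].
\end{aligned}\tag{8}
$$

Start the robot at $(n+1,0)$. The always-passive policy pays at most $\rho_n$ in the first step and at most $\phi_n$ in each later step. The always-active policy obeys the same bounds with $\mu$ added. At $v=v(\lambda)$, we therefore have

$$y\ge0,\qquad \mu+(1-\gamma)y\ge0.\tag{9}$$

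Moreover, $y>0$ if $\mu=0$ and $\delta>0$. Indeed, by (A2), the always-active robot has positive probability of being outside the fault states at time 1 or at time 2. It then pays at most $\rho_n<\phi_n$.

**Sufficiency.** By Theorem 1, only classes A and B need attention.

In class A, the hypothesis and (9) make all three terms of $f_1$ in (8) nonpositive. So $g_1(\lambda)\ge0$ forces $y=\mu=0$. This in turn forces $\delta=0$, and then $g_0(\lambda)=0$. Hence $\Lambda=\{g_0\ge0\}$, which is a half-line.

In class B, we have $\beta_0<0$ and $\delta\omega_0\le\delta\omega_1$. Suppose $g_0(\lambda)<0$. Then (8) and (9) give $\mu<\delta\omega_0\le\delta\omega_1$, so $h<0$. Since $F_1>F_0$, it follows that $g_1(\lambda)<g_0(\lambda)<0$. Hence $\Lambda=\{g_1\ge0\}$, again a half-line.

**Converse.** Let $\delta>0$. We construct a final task and two penalties such that the expression in Lemma 1 is positive at the smaller penalty and negative at the larger. Values are continuous in the transition probabilities, so these strict inequalities survive small perturbations of the final task. We may therefore ignore (A2) for that task and restore it afterwards. Its completion probabilities can be made positive in the same way.

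*Case 1: $\alpha_1<0$ and $\omega_0<(1-\alpha_1)\omega_1$.* In the final task, let the normal state repeat with probability $r$ and otherwise fault, in both modes. Let its fault state be absorbing. For all $\mu\ge0$, passivity is optimal there, and $y=\delta\gamma r/(1-\gamma r)$. This constant can be any number in $[0,\bar y]$, where $\bar y=\gamma\delta/(1-\gamma)$.

Regard $f_j$ as a function of $(\mu,y)$. By (8), $f_1(0,0)>0$. The value $y=\bar y$ means $v=\rho_n/(1-\gamma)$. At $(0,\bar y)$, equations (1), (5) and (6) give

$$f_0=\frac{(F_1-F_0)\delta}{(1-\gamma)t_1},\qquad h=\frac{t_e\delta}{D}-\frac{\delta}{1-\gamma},\qquad f_1=(\alpha_1-1)\delta<0.$$

So $f_1(0,y_1)=0$ for some $y_1\in(0,\bar y)$. At that point $h<0$ by (8), and hence $f_0=(F_0-F_1)h/t_1<0$.

Since $\alpha_1<0$, both $f_j(\mu_2,y_1)$ are negative for a small $\mu_2>0$. Choose $r$ so that $y$ is slightly below $y_1$. Then both $f_j(\mu_2,y)$ remain negative, while $f_1(0,y)>0$. Thus $z$ is passive at $\mu=0$ and active at $\mu=\mu_2$.

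*Case 2: $\sigma_0<0$ and $\omega_0>\omega_1$.* From either state of the final task, let autonomous operation lead to its fault state. Let teleoperation lead to its normal state with probability $\epsilon$, and otherwise to its fault state. Each activation costs $\mu$ and saves $\mu_0=\gamma\epsilon\delta$, so

$$y=\frac{\max\{\mu_0-\mu,0\}}{1-\gamma}.$$

By (5), $t_1+P_1\le1+\gamma t_1$. Since $t_0\ge1$, this gives $0<\omega_0\le\gamma$. We may therefore first take $\epsilon=\omega_0/\gamma$, so that $\mu_0=\delta\omega_0$.

By (8), $h>0$ at $\mu=\mu_0$, and $f_0=\sigma_0(\mu-\mu_0)>0$ for $\mu<\mu_0$. Hence $f_0$ and $f_1$ are both positive at some $\mu_1<\mu_0$. Now decrease $\epsilon$ slightly, preserving these two inequalities and $\mu_1<\mu_0$. At the new $\mu_0$, we have $f_0=\mu_0-\delta\omega_0<0$. Thus $z$ is passive at $\mu_1$ and active at $\mu_0$. ∎

### D. Proof of Corollary 1

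By Theorem 2, it suffices to show that some task violates (4) if and only if $\gamma^2+\gamma>1$. Condition (4) does not involve the costs, so we may assume $\delta>0$.

*Suppose the first bracket fails.* Consider the policy that uses mode $i$ at $z$ and mode 1 at $e$. Starting from $z$, let $\tau_i$ and $\tau_i'$ be its discounted times in $z$ and $e$. Let $W_i$ be its cost, including the payment $v$ at the end of the task. Then $\tau_i=t_i/(1-F_iF_e)\ge1$.

Equation (2) gives $W_1-W_0=t_1f_1+F_1F_e(W_1-W_0)$, so $W_1-W_0=\tau_1f_1$. Comparing coefficients of $\lambda$ yields

$$\tau_1+\tau_1'-\tau_0'=\tau_1\alpha_1<0.$$

The coefficient of $v$ in $W_i$ is $1-(1-\gamma)(\tau_i+\tau_i')$. At $\mu=y=0$, therefore,

$$W_i=\frac{\phi_n}{1-\gamma}-\delta\big(1+\gamma\tau_i-(1-\gamma)\tau_i'\big).$$

At this point $f_1>0$ by (8). Consequently,

$$\gamma(\tau_0-\tau_1)>(1-\gamma)(\tau_0'-\tau_1')>(1-\gamma)\tau_1.$$

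So $\tau_0>1/\gamma$ and $\tau_0'>1$. Since $\tau_0+\tau_0'\le1/(1-\gamma)$, we obtain $\gamma^2+\gamma>1$.

*Suppose the second bracket fails.* From $\omega_0>0$ and $\sigma_0<0$, we get

$$t_1-t_0>P_0-P_1>(1-\gamma)t_1.$$

Thus $t_1>1/\gamma$ and $\gamma\ge P_0>(1-\gamma)/\gamma$. Again $\gamma^2+\gamma>1$.

*Conversely, let $\gamma^2+\gamma>1$.* Take $p^0_{n0}=1$ and $p^1_{n0}=0$. Choose $r^1_{n0}$ so that $1+\gamma<t_1<\gamma/(1-\gamma)$, which is possible by the assumption on $\gamma$. Then $\sigma_0<0$ and $\omega_0>0$. Small positive recovery probabilities give $\omega_1<\omega_0$, so (4) fails. ∎

### E. Proof of Theorem 3

**Correctness.** Assume inductively that $v(\lambda)=V_\lambda(z_{n+1})$ when task $n$ is reached. Write $\mathcal P_n(\lambda)=\mathcal P(\lambda)\cap\mathcal X_n$. By the Bellman equation, $V^S_\lambda=V_\lambda$ and $B^S_\lambda=B_\lambda$ on $\mathcal X_n$ in each of two situations:

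- $S=\mathcal P_n(\lambda)$;
- $B^S_\lambda\ge0$ on $S$ and $B^S_\lambda\le0$ on $\mathcal X_n\setminus S$.

We show that $S=\mathcal P_n(l)$ whenever step 2 begins. Initially this is understood to hold for all sufficiently negative penalties, and it follows from Lemma 2. The invariant and continuity imply $u>l$.

Suppose step 3 does not stop. Then the second situation holds at every finite $\lambda\in[l,u]$. So $\mathcal P_n(\lambda)=S$ for $l\le\lambda<u$, and the recorded formula is correct. If $u<\infty$, step 5 replaces $S$ by the strictly larger set $\mathcal P_n(u)$. A completed sweep therefore proves that the task is indexable, finds its indices, and produces $V_\lambda(z_n)$.

Suppose instead that step 3 stops. Let $\lambda'\in[l,u)$ be the infimum of the offending penalties. By the invariant and continuity, $B^S_{\lambda'}\ge0$ on $S$. Also $B^S_{\lambda'}<0$ outside $S$, because $\lambda'<u$. Hence $\mathcal P_n(\lambda')=S$.

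Immediately to the right of $\lambda'$, the states outside $S$ remain active, by continuity of $B_\lambda$. If the task were indexable, the states in $S$ would remain passive. We would then have $B^S_\lambda=B_\lambda\ge0$ on $S$ for these penalties, contradicting the choice of $\lambda'$. So the task is not indexable.

**Representation of $v$.** Each task adds at most $d_n$ breakpoints, so there are $O(|\mathcal X|)$ pieces. Store them in order in a balanced binary search tree. A node holds its interval and the coefficients $(A_0,A_1)$ of $v=A_0+A_1\lambda$ on that interval. It also holds a pending map for its descendants, of the form

$$(A_0,A_1)\mapsto(k_0+k_2A_0,\ k_1+k_2A_1).$$

These maps are closed under composition. Before descending from a node or rotating it, we pass its pending map to its children, in constant time. The following two operations then cost $O(\log|\mathcal X|)$ each.

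*Update on an interval.* Split the pieces at the endpoints, using at most two insertions. The interval is then a disjoint union of $O(\log|\mathcal X|)$ single nodes and complete subtrees. Apply the map to those nodes and to the subtree roots, and leave it pending at the latter.

*Find $\{g\ge0\}$ for $g=k_0+k_1\lambda+k_2v$.* Since $v$ is concave, the slopes of $g$ are monotone along the pieces. One descent finds the point, if any, at which they change sign. On each side of it $g$ is monotone, so one more descent per side finds the boundary of $\{g\ge0\}$. The result is a union of at most two closed intervals.

All queries for a task precede its updates. The stored function is therefore concave whenever it is queried.

**Operation count.** Task $n$ has at most $d_n+1$ rounds. Each round needs $d_n$ queries for steps 2, 3 and 5, and contributes one update to step 6.

The coefficients of $V^S$ and $B^S$ are obtained in $O(d_n^2)$ operations from $(I-\gamma T_S)^{-1}$, where $T_S$ is the policy's transition matrix restricted to $\mathcal X_n$. The first inverse costs $O(d_n^3)$. Adding a state to $S$ changes one row, so the Sherman–Morrison formula updates the inverse in $O(d_n^2)$ operations, as in [6], [9]. Summing over the tasks gives the bound. ∎

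### F. Proof of Theorem 4

We use Ben-Or's theorem [12]: an algebraic computation tree that decides membership in a subset of $\mathbb R^k$ with $R$ connected components has depth at least $c\log R-c'k$, for absolute constants $c,c'>0$.

**Signs of the costs.** We may use costs of either sign. To see this, add $H(1-\gamma+\gamma T((G,0)|x,a))$ to $C(x,a)$ at each nonterminal state. This adds $H$ to $V_\lambda(x)$ and to both $Q_\lambda(x,a)$, so no benefit changes. Taking $H=\max|C|/(1-\gamma)$ makes all costs nonnegative in $O(N)$ operations.

**Construction.** We build a robot from an input $(\theta,b)\in[1,m]^m\times\mathbb R^m$. All passive costs are zero.

A *plain task* with parameter $s$ has $p^0_{n0}=p^1_{n0}=q^1_{n1}=1$, $C(z,1)=-s$ and $C(e,1)=0$. It is regular, and $V_\lambda(z)=\min\{\lambda-s,0\}+\gamma v(\lambda)$.

The route ends with $L$ plain tasks of parameter $0$, followed by plain tasks with parameters $\theta_1,\dots,\theta_m$. For $\lambda\ge0$, the value at the start of this part is

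$$U(\lambda)=\sum_{j=1}^m\gamma^{L+j-1}\min\{\lambda-\theta_j,0\}.$$

Its slopes lie in $[0,\gamma^L/(1-\gamma)]$.

Before these tasks come $m$ *probes*, executed in the order $m,m-1,\dots,1$. Thus $N=2m+L$. The number $L$ will be bounded in terms of $\gamma$ and may have either parity, so every large $N$ is covered. For a fixed $\epsilon\in(0,1)$, each probe has

$$p^0_{n0}=q^1_{n1}=\epsilon,\qquad q^0_{n0}=1-\epsilon,\qquad p^1_{n0}=1,\qquad p^1_{n1}=0.$$

All tasks are of Type 2. For a probe, $F_1=0$ and

$$\beta_0=F_0=\gamma(1-\epsilon)>0,\qquad \beta_1=\frac{F_0(1-\gamma F_e)}{D}>0,\qquad \alpha_1=1-\frac{F_0t_e}{D}.$$

Let $c_i=(\gamma\epsilon)^{i-1}b_i$, and give probe $i$ the costs

$$C(z,1)=-i-\beta_0c_i,\qquad C(e,1)=-i-\gamma^2\epsilon^2c_i.$$

Then (1) becomes

$$f_j=\alpha_j(\lambda-i)+\beta_j(v-c_i),\qquad Dh=t_e\big[\lambda-i+\gamma^2\epsilon^2(v-c_i)\big].\tag{10}$$

Let $v_i$ be the value after probe $i$. We claim that

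$$U(k)\ge b_k\text{ for all }k<i\quad\Longrightarrow\quad v_i=(\gamma\epsilon)^{i-1}U\text{ on }[i-1,\infty).\tag{11}$$

This is clear for $i=1$. Suppose the conclusion holds for $i$, and that $U(i)\ge b_i$. For $\lambda\ge i$ we have $v_i(\lambda)\ge c_i$, so $h\ge0$ and $f_0\ge0$. By the proof of Lemma 1, it is then optimal to be passive in both states. Hence $v_{i+1}=\gamma\epsilon v_i$ on $[i,\infty)$, which proves (11).

**Isolating $m^m$ inputs.** For $s\in[1,m]$ with fractional part $\{s\}$, direct summation gives

$$\sum_{i=1}^m\min\{i-s,0\}=-\frac{s(s-1)}2-\frac{\{s\}(1-\{s\})}2.$$

Let $\mathcal E$ be the set of inputs that satisfy

$$\sum_{i=1}^m b_i=-\frac12\sum_{j=1}^m\gamma^{L+j-1}\theta_j(\theta_j-1).$$

Membership in $\mathcal E$ can be checked in $O(m)$ operations. On $\mathcal E$ we have $\sum_iU(i)\le\sum_ib_i$, with equality exactly when $\theta$ is an integer vector.

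Let $\mathcal E_0\subset\mathcal E$ consist of the $m^m$ inputs with integer $\theta$ and $b_i=U(i)$ for all $i$. It follows that, for $(\theta,b)\in\mathcal E$,

$$U(i)\ge b_i\text{ for all }i\quad\Longleftrightarrow\quad(\theta,b)\in\mathcal E_0.\tag{12}$$

**Part 1.** As $\epsilon\to0$, we have $\alpha_1\to1-\gamma/(1-\gamma)<0$. Fix $\epsilon$ with $\alpha_1<0$, so that the probes are of class A. Then fix $L$ with

$$\zeta=-\frac{\alpha_1}{\beta_1}-\frac{\gamma^L}{1-\gamma}>0.$$

Let $\mathcal W\subseteq\mathcal E$ be the set of inputs whose robot is indexable. On $\mathcal E_0$, equations (10) and (11) give $g_0(i)=g_1(i)=0$ for probe $i$. So $\xi=i$ and $g_1(\xi)=0$, and Theorem 1 shows that $\mathcal E_0\subseteq\mathcal W$.

Now take an input in $\mathcal E\setminus\mathcal E_0$ that is close enough to $\mathcal E_0$ to have $b_i-U(i)<\zeta$ for every $i$. By (12), there is a first $i$ with $U(i)<b_i$. For that probe, (10) and (11) give $g_0(i)<0$ and $g_1(i)<0$. On the other hand,

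$$c_i-v_i(i-1)=(\gamma\epsilon)^{i-1}\big(b_i-U(i-1)\big)<\zeta+\frac{\gamma^L}{1-\gamma}=-\frac{\alpha_1}{\beta_1},$$

so $g_1(i-1)>0$. By Lemma 1, the normal state is passive at $\lambda=i-1$ and active at $\lambda=i$. The input is therefore not in $\mathcal W$.

Thus every point of $\mathcal E_0$ is isolated in $\mathcal W$, and $\mathcal W\subset\mathbb R^{2m}$ has at least $m^m$ components. One indexability test and $O(m)$ further operations decide membership in $\mathcal W$. Ben-Or's theorem gives the bound $\Omega(m\log m)=\Omega(N\log N)$.

**Part 2.** Take $L\in\{0,1\}$, and fix $\epsilon$ close enough to $1$ that $\alpha_1>0$. All tasks are then regular, and $\max\{g_0,g_1\}$ is strictly increasing for each probe. By (10), the normal state of probe $i$ has index $i$ exactly when $v_i(i)=c_i$.

By induction using (11), this holds for all $i$ exactly when $U(i)=b_i$ for all $i$. By (12), computing the indices and performing $O(m)$ further operations therefore decides membership in $\mathcal E_0$. This set has $m^m$ components, so Ben-Or's theorem again gives $\Omega(N\log N)$. ∎
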